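# A UNIVERSAL COUNTEREXAMPLE TO STRONG CONVERGENCE OF BREGMAN ITERATIONS WITHOUT HYBRID PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a good choice of the Bregman function cannot replace the hybrid projection step. On every separable infinite-dimensional Banach space we construct one smooth convex function, with a unique minimizer, that is a counterexample for all kernels at once. A kernel is a Gâteaux differentiable, strongly coercive convex function that is bounded on bounded sets. Suppose that the space is reflexive and the gradient of the kernel is a homeomorphism onto the dual. Then the Bregman Krasnoselski-Mann and proximal point iterations with bounded resolvent parameters stay away from the minimizer for every starting point outside a boundedly compact set. Their Cesàro means do not converge to it strongly either. We also show that in a separable nonreflexive space no algorithm with Borel steps converges to a solution, even weakly, for all solvable smooth convex problems.

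**Keywords.** Bregman distance; Krasnoselski-Mann iteration; Monotone operator; Strong convergence.

**2020 Mathematics Subject Classification.** 47H05, 47J25, 90C25.

## 1. Introduction

Let $A$ be a maximal monotone operator on a reflexive Banach space $E$, let $g$ be a Bregman function, and let $J_s=(\nabla g+sA)^{-1}\nabla g$. A basic method for finding a zero of $A$ is the Krasnoselski-Mann iteration
$$\nabla g(x_{n+1})=\alpha_n\nabla g(x_n)+(1-\alpha_n)\nabla g(J_{s_n}x_n),\qquad \alpha_n\in[0,1]. \tag{1.1}$$
For $\alpha_n=0$ this is the Bregman form of the proximal point algorithm [1]. Strong convergence is usually obtained by adding a projection of the starting point onto an intersection of half-spaces; see [2]-[5]. Yuan [6] does this for (1.1), with a constant parameter $s$ and an additional equilibrium problem.

The added projection is motivated by counterexamples. Genel and Lindenstrauss [7] gave one for averaged iterations, Baillon [8] for gradient flows, Güler [9] for the proximal point algorithm, and Hundal [10] for alternating projections; see also [11]. Bauschke and Tung [12, 13] recently showed that Cesàro averaging does not restore strong convergence. These examples concern a Hilbert space with its own distance, and their starting points are specially chosen. They leave open whether the projection is needed in another space, or with another $g$, perhaps one designed for the given operator.

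We prove that it is needed. On every separable infinite-dimensional Banach space, Theorem 3.1 gives one convex $C^\infty$ function $\varphi$, with Lipschitz gradient and a unique minimizer, for which the following holds with $A=\nabla\varphi$.

- Strong convergence to the solution fails on a nonempty open set of starting points for every kernel in the sense of Section 2. The kernel may be chosen after $\varphi$, but is fixed during the iteration.
- If $\nabla g$ is a homeomorphism onto $E^*$, as it is in [6], then it fails for every starting point outside a boundedly compact set. In particular, it fails on a dense open set.
- The failure concerns a whole class of methods. The class includes (1.1) with bounded $\{s_n\}$, and mirror descent with arbitrary nonnegative step sizes and dual momentum.

For the kernels of [6] we obtain the same conclusion for Bregman's alternating projections [14]. Theorem 3.6 complements these results: in a separable space, reflexivity cannot be dropped for any algorithm with Borel steps.

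The idea of turning a point slowly so that it loses little length comes from [7, 8, 10]. Those constructions follow a prescribed orbit, which is not available when the kernel is unknown. Here linear independence bounds the total multiplier that any orbit can use on each part of the construction. This bound needs no modulus of convexity or smoothness.

Section 2 contains the definitions and the known facts that we use. The results are proved in Section 3.

## 2. Preliminaries

Let $E$ be a real Banach space with dual $E^*$. A set is *boundedly compact* if its intersection with every closed ball is compact. If $\dim E=\infty$, such a set is closed and nowhere dense.

A *kernel* is a convex, Gâteaux differentiable function $g:E\to\mathbb R$ that is bounded on bounded sets and strongly coercive, that is, $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Its gradient is bounded on bounded sets. Its Bregman distance is
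$$D_g(y,x)=g(y)-g(x)-\langle y-x,\nabla g(x)\rangle .$$

A kernel is *regular* if $\nabla g$ is a homeomorphism of $E$ onto $E^*$ for the norm topologies. It is then Fréchet differentiable and strictly convex. A kernel on a reflexive space is *uniform* if it is uniformly convex and uniformly smooth on bounded sets. The kernels of [6] are uniform.

For a regular kernel on a reflexive space, the Bregman projection $Proj_C^g x$ onto a nonempty closed convex set $C$ is the unique minimizer of $D_g(\cdot,x)$ on $C$. It satisfies
$$D_g(y,Proj_C^gx)+D_g(Proj_C^gx,x)\le D_g(y,x),\qquad y\in C. \tag{2.1}$$

Subtracting an affine function from $g$ changes neither $D_g$ nor any iteration below. In the proofs we therefore assume that $g(0)=0$ and $\nabla g(0)=0$, so that $g\ge0$. Put
$$h(x)=D_g(0,x)=\langle x,\nabla g(x)\rangle-g(x),\qquad \rho(t)=\sup_{\|w\|\le t}g(w).$$
Expanding the definitions gives
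$$h(x)=\langle w,\nabla g(x)\rangle-g(w)+D_g(w,x),\qquad w,x\in E. \tag{2.2}$$

**Lemma 2.1.** *Let $g$ be a kernel, normalized as above.*

(1) *$t\|\nabla g(x)\|\le h(x)+\rho(t)$ for all $t>0$.*

(2) *$h$ is bounded on bounded sets, $h(x)\to0$ as $x\to0$, and $h(x)\to\infty$ as $\|x\|\to\infty$.*

(3) *If $g$ is regular, then $\|\nabla g(x)\|\le\omega(h(x))$ for a nondecreasing function $\omega$ with $\omega(\tau)\to0$ as $\tau\downarrow0$.*

**Proof.** For (1), drop $D_g(w,x)$ in (2.2) and take the supremum over $\|w\|\le t$. Assertion (2) follows from (1) and the inequalities $0\le h(x)\le\|x\|\|\nabla g(x)\|-g(x)$. For (3), take $\omega(\tau)=\inf_{t>0}(\tau+\rho(t))/t$ and use $\rho(t)=o(t)$ as $t\downarrow0$. $\square$

**Lemma 2.2.** [16, Section 3.6], [17] *A uniform kernel is regular, and $(\nabla g)^{-1}$ is uniformly continuous on bounded sets. For bounded sequences, $D_g(y_n,x_n)\to0$ implies $\|y_n-x_n\|\to0$.*

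The next two facts are needed only for Theorem 3.6. A *tree* is a set of finite sequences of natural numbers that is closed under taking initial segments. The trees form a compact metrizable subspace $\mathcal T$ of $\{0,1\}^{\mathbb N^{<\mathbb N}}$.

**Lemma 2.3.** [18, Theorem 1.5.6] *A bounded subset of a Banach space that is bounded away from $0$ and is not relatively weakly compact contains a basic sequence.*

**Lemma 2.4.** [19, Theorem 27.1] *The trees with an infinite branch do not form a Borel subset of $\mathcal T$.*

We now describe the class of methods. Let $g$ be a kernel, let $\varphi:E\to\mathbb R$ be a differentiable convex function with unique minimizer $0$, and let $s\ge0$. A sequence $\{x_n\}$ is an *$s$-orbit* if there are points $y_n\in E$ and numbers $\lambda_{n,i}\ge0$ such that
$$\begin{cases} D_g(y_n,x_n)\le s\|\nabla\varphi(y_n)\|,\\[2pt] \nabla g(x_{n+1})=\nabla g(x_n)-\sum_{i=0}^n\lambda_{n,i}\nabla\varphi(y_i). \end{cases} \tag{2.3}$$
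The coefficients need not be bounded and may be chosen with full knowledge of $\varphi$. Explicit methods have $y_n=x_n$ and $s=0$. The first line of (2.3) also allows $y_n$ to be a resolvent value, as we shall see.

A point $x_0$ is *$s$-blocked* if there is $\gamma>0$ such that $D_g(0,x_n)\ge\gamma$ for every $s$-orbit starting at $x_0$ and every $n$. By Lemma 2.1(2), all these orbits then avoid one fixed ball around the solution.

## 3. Main results

**Theorem 3.1.** *Let $E$ be a separable infinite-dimensional Banach space. There is a convex $C^\infty$ function $\varphi:E\to[0,\infty)$, with $1$-Lipschitz gradient and vanishing exactly at $0$, such that the following hold for every kernel $g$ and every $s\ge0$.*

(1) *There is a nonempty open set of $s$-blocked points.*

(2) *If $g$ is regular, then every point outside a boundedly compact set, depending on $g$ and $s$, is $s$-blocked.*

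(3) *Let $\{x_n\}$ be a bounded $s$-orbit with $x_0$ $s$-blocked and $\sup_n\sum_i\lambda_{n,i}<\infty$. Then the means $\frac1N\sum_{n<N}x_n$ do not converge strongly to $0$.*

**Proof.** *Step 1. Construction of $\varphi$.* Let $\{d_k\}_{k\ge1}$ be dense in the unit sphere of $E$. The set
$$\{v\in E^*:\|v\|<1,\ \langle d_k,v\rangle>1/2\}$$
is nonempty and open, so it lies in no finite-dimensional subspace. Hence we can choose $v_k$ in it so that $v_1,v_2,\dots$ are linearly independent. By density, every $x\ne0$ satisfies $\langle x,v_k\rangle>0$ for some $k$.

Put $V_k=\operatorname{span}\{v_1,\dots,v_{k+1}\}$. By linear independence there is $z_k\in E$ with
$$\langle z_k,v_i\rangle=1,\qquad 1\le i\le k+1.$$
Note that $\|z_k\|\ge1$. Choose nondecreasing integers $N_k\ge2^{k+1}\|z_k\|$ and put $\varepsilon_k=2/N_k$. Then
$$\varepsilon_k\le\varepsilon_k\|z_k\|\le2^{-k}. \tag{3.1}$$

List the functionals
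$$v_k+\frac{i}{N_k}(v_{k+1}-v_k),\qquad k\ge1,\quad 0\le i<N_k,$$
in lexicographic order of $(k,i)$ as $u_1,u_2,\dots$. Let $I_k$ be the block of $N_k$ indices coming from the $k$th segment, and put $\eta_j=\varepsilon_k$ for $j\in I_k$. Then $\eta_j\downarrow0$, $\|u_j\|\le1$ and $\|u_{j+1}-u_j\|\le\eta_j$. Moreover,
$$u_i\in V_k\quad\text{and}\quad\langle z_k,u_i\rangle=1\qquad\text{if } j\in I_k \text{ and } i\le j+1. \tag{3.2}$$

Let $\psi(t)=0$ for $t\le0$ and $\psi(t)=\int_0^te^{-1/\tau}d\tau$ for $t>0$. This function is convex and $C^\infty$, and all its derivatives of positive order are bounded. Also $0\le\psi'(t)\le\min\{1,t^2\}$ and $0\le\psi''\le1$.

Define $\delta_1=\frac12$ and $\delta_{j+1}=\frac12\eta_j\delta_j\psi'(\eta_j)$. Since $\delta_{j+1}\le\delta_j/2$,
$$\sum_i\delta_i\le1,\qquad \sum_{i>j}\delta_i\le\eta_j\delta_j\psi'(\eta_j). \tag{3.3}$$
Set
$$\varphi(x)=\sum_{j\ge1}\delta_j\,\psi(\langle x,u_j\rangle).$$
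The differentiated series converge uniformly. Thus $\varphi$ is convex and $C^\infty$, $\|\nabla\varphi\|\le1$, and $\nabla\varphi$ is $1$-Lipschitz. Every $v_k$ occurs among the $u_j$, so $\varphi$ vanishes only at $0$.

*Step 2. Four estimates.* Define $T:\ell^1\to E^*$ by $Tc=\sum_jc_ju_j$, so that $\|T\|\le1$. Then $\nabla\varphi(y)=Tc(y)$, where $c(y)=(\delta_j\psi'(\langle y,u_j\rangle))_j$. Put
$$Q_j=\{y\in E:\langle y,u_i\rangle\le\eta_j\text{ for all }i\le j\},$$
$$\Gamma_j=\Big\{c\in\ell^1:c\ge0,\ \sum_{i>j}c_i\le\eta_j\sum_{i\le j}c_i\Big\}.$$
The sets $Q_j$ are convex and decreasing, and their intersection is $\{0\}$. Each $\Gamma_j$ is a convex cone. For $j\in I_k$ we claim:

(a) If $y\in Q_j$, then $\|\nabla\varphi(y)\|\le2\varepsilon_k^2$.

(b) If $y\notin Q_j$, then $c(y)\in\Gamma_j$.

(c) If $w\in Q_j$ and $c\in\Gamma_{j+1}$, then $\langle w,Tc\rangle\le\varepsilon_k(1+2\|w\|)\|c\|_1$.

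(d) If $c\in\Gamma_{j+1}$, then $\|c\|_1\le3\|z_k\|\|Tc\|$ and $\operatorname{dist}(Tc,V_k)\le3\cdot2^{-k}\|Tc\|$.

For (a), the first $j$ coordinates of $c(y)$ have sum at most $\psi'(\eta_j)\le\varepsilon_k^2$. By (3.3), so do the remaining ones.

For (b), one of the first $j$ coordinates is at least $\delta_j\psi'(\eta_j)$, and (3.3) bounds the sum of those after the $j$th.

For (c) and (d), put $a=\sum_{i\le j+1}c_i$, so that $\sum_{i>j+1}c_i\le\varepsilon_ka$. Since $\|u_{j+1}-u_j\|\le\varepsilon_k$, we have $\langle w,u_i\rangle\le\varepsilon_k(1+\|w\|)$ for $i\le j+1$. For the other indices $\langle w,u_i\rangle\le\|w\|$. This gives (c).

By (3.1) and (3.2),
$$\langle z_k,Tc\rangle\ge a-\|z_k\|\varepsilon_ka\ge a/2\ge\|c\|_1/3 .$$
Also $\operatorname{dist}(Tc,V_k)\le\varepsilon_k\|c\|_1$. Together with (3.1), these inequalities give (d).

*Step 3. After entering a late set $Q_j$, an orbit loses almost no Bregman distance.* Fix a kernel $g$ and numbers $s\ge0$ and $d>0$. Put
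$$M=1+\rho(1)+\sup_{\|x\|\le d}\|\nabla g(x)\|.$$
By strong coercivity there is $R\ge1$ such that
$$g(y)-s\ge(1+\rho(1))\|y\|\qquad\text{whenever }\|y\|>R. \tag{3.4}$$
Put $\kappa=8s+18RM$.

Let $\{x_n\}$ be an $s$-orbit with $\|x_0\|\le d$, and write $x_n^*=\nabla g(x_n)$. Define
$$b_0=0,\qquad b_{n+1}=b_n+\sum_{i\le n}\lambda_{n,i}c(y_i),\qquad\Lambda_n=\|b_n\|_1 .$$
Then $x_n^*=x_0^*-Tb_n$. All increments are nonnegative, so $\|b_n-b_m\|_1=\Lambda_n-\Lambda_m$ for $m\le n$.

Fix $n$. Let $m_j$ be the least $i<n$ with $y_i\in Q_j$, and let $m_j=n$ if there is none. The sequence $\{m_j\}$ is nondecreasing. Since $y_i\notin Q_{j+1}$ for $i<m_{j+1}$, (b) gives
$$b_{m_j},\quad b_{m_{j+1}},\quad b_{m_{j+1}}-b_{m_j}\ \in\Gamma_{j+1}. \tag{3.5}$$
Put $h_j=\min\{1,h(x_{m_j})\}$ and $L_k=3M\|z_k\|$. We show that, for $j\in I_k$,
$$h_j-h_{j+1}\le2s\varepsilon_k^2+3R\varepsilon_k\big(\min\{\Lambda_{m_{j+1}},L_k\}-\min\{\Lambda_{m_j},L_k\}\big). \tag{3.6}$$

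The right side is nonnegative, so we may assume that $m:=m_j<n$ and $h_{j+1}<1$. Then $y_m\in Q_j$. There is $w\in Q_j$ with
$$\|w\|\le R,\qquad\langle w,x_m^*\rangle-g(w)\ge h_j-2s\varepsilon_k^2. \tag{3.7}$$
Indeed, if $\|y_m\|\le R$, take $w=y_m$ and use (2.2), (2.3) and (a). Otherwise take $w=y_m/\|y_m\|$, which lies in $Q_j$ by convexity. By (2.2) and (2.3), $\langle y_m,x_m^*\rangle\ge g(y_m)-s$. Hence (3.4) gives $\langle w,x_m^*\rangle-g(w)\ge1\ge h_j$.

Now (2.2), (3.5), (3.7) and (c) yield
$$\begin{aligned} h_{j+1}&\ge\langle w,x_{m_{j+1}}^*\rangle-g(w)\\ &=\langle w,x_m^*\rangle-g(w)-\langle w,T(b_{m_{j+1}}-b_m)\rangle\\ &\ge h_j-2s\varepsilon_k^2-3R\varepsilon_k(\Lambda_{m_{j+1}}-\Lambda_m). \end{aligned}$$
Since $h_{j+1}<1$, Lemma 2.1(1) gives $\|x^*_{m_{j+1}}\|\le1+\rho(1)$, and so $\|Tb_{m_{j+1}}\|\le M$. By (d), $\Lambda_m\le\Lambda_{m_{j+1}}\le L_k$. This proves (3.6).

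The last term of (3.6) telescopes over $I_k$. Since $N_k\varepsilon_k=2$, (3.1) gives
$$\sum_{j\in I_k}(h_j-h_{j+1})\le4s\varepsilon_k+9RM\varepsilon_k\|z_k\|\le\kappa2^{-k-1}.$$

For large $j$, the index $m_j$ equals a constant $m_\infty\le n$. If $m_\infty<n$, then $y_{m_\infty}\in\bigcap_jQ_j=\{0\}$, and (2.3) gives $h(x_{m_\infty})=0$. So in either case $\lim_jh_j\le h(x_n)$.

Summing over the blocks $I_k,I_{k+1},\dots$, we obtain, for $j=\min I_k$ and $m=m_j$,
$$\min\{1,h(x_m)\}\le h(x_n)+\kappa2^{-k}. \tag{3.8}$$
For the same $m$, (3.5) and (d) give
$$\operatorname{dist}(x_0^*-x_m^*,V_k)\le3\cdot2^{-k}\|x_0^*-x_m^*\|. \tag{3.9}$$
The constants $M$ and $\kappa$ depend only on $g$, $s$ and $d$.

*Step 4. Proof of (1) and (2).* Choose $d$ so that $h(x)\ge1$ for $\|x\|>d/2$. Then choose $k$ with $\kappa2^{-k}\le\frac12$, and let $j=\min I_k$. The interior of $Q_j$ contains the nonzero subspace $\bigcap_{i\le j}\ker u_i$. It therefore meets the shell $d/2<\|x\|<d$ in a nonempty open set.

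Consider an $s$-orbit starting in this set. By inserting an initial step with zero coefficient, we may assume that $y_0=x_0$. Then $m=0$ in (3.8), and $h(x_n)\ge\frac12$ for every $n$. This proves (1).

Now let $g$ be regular, and let $Z$ be the set of points that are not $s$-blocked. Fix any $d>0$, and let $k$ satisfy $(\kappa+1)2^{-k}<1$. If $x_0\in Z$ and $\|x_0\|\le d$, then some $s$-orbit from $x_0$ has $h(x_n)\le2^{-k}$ for some $n$.

By (3.8), $h(x_m)\le(\kappa+1)2^{-k}<1$, and hence $\|x_0^*-x_m^*\|\le M$. From (3.9) and Lemma 2.1(3),
$$\operatorname{dist}(\nabla g(x_0),V_k)\le3M2^{-k}+\omega\big((\kappa+1)2^{-k}\big).$$
The right side is independent of $x_0$ and tends to $0$ as $k\to\infty$. Each $V_k$ is finite-dimensional, so the bounded set $\{\nabla g(x_0):x_0\in Z,\ \|x_0\|\le d\}$ is relatively compact.

Since $(\nabla g)^{-1}$ is continuous on $E^*$, every bounded subset of $Z$ is relatively compact. Thus $\overline Z$ is boundedly compact, which proves (2).

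*Step 5. Proof of (3).* Let $B$ bound $\|x_n\|$, $\|x_n^*\|$ and $\sum_i\lambda_{n,i}$ for all $n$. Let $\gamma=\inf_nh(x_n)>0$.

Fix $j\in I_k$ and put $n_k=\lfloor e^{1/\varepsilon_k}\rfloor$. By (3.3), the coordinates of $b_{n_k}$ after the $j$th have sum at most $n_kBe^{-1/\varepsilon_k}\le B$. Pairing $Tb_{n_k}=x_0^*-x_{n_k}^*$ with $z_k$ shows that the first $j$ coordinates have sum at most $3B\|z_k\|$. Therefore
$$\Lambda_{n_k}\le4B\|z_k\|\le4B2^{-k}/\varepsilon_k=o(\log n_k).$$

Fix an integer $q\ge2$. The last estimate forces $\liminf_i(\Lambda_{q^{i+1}}-\Lambda_{q^i})=0$, since otherwise $\Lambda_n$ would grow at least logarithmically. So $\beta_N:=\Lambda_N-\Lambda_{N/q}\to0$ along a sequence of powers $N$ of $q$.

For $N/q\le n<N$ we have $\|x_n^*-x_N^*\|\le\beta_N$ and $\langle x_n,x_n^*\rangle\ge h(x_n)\ge\gamma$. Hence
$$\Big\langle\frac1N\sum_{n<N}x_n,\ x_N^*\Big\rangle\ge\Big(1-\frac1q\Big)(\gamma-B\beta_N)-\frac{B^2}{q}.$$
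As $q$ is arbitrary, $\limsup_N\|\frac1N\sum_{n<N}x_n\|\ge\gamma/B>0$. $\square$

We first apply the theorem to the iteration (1.1).

**Corollary 3.2.** *Let $E$ be a separable infinite-dimensional reflexive Banach space, and let $A=\nabla\varphi$ with $\varphi$ as in Theorem 3.1, so that $A^{-1}(0)=\{0\}$. For every regular kernel $g$ and every $\sigma>0$ there is a boundedly compact set $Z$ with the following property. If $x_0\notin Z$, $\alpha_n\in[0,1]$ and $0<s_n\le\sigma$, then the sequence (1.1) satisfies $\inf_n\|x_n\|>0$, and its Cesàro means do not converge strongly to $0$.*

*If $g$ is uniform and $\liminf_n(1-\alpha_n)s_n>0$, then $\{x_n\}$ nevertheless converges weakly to $0$.*

**Proof.** Let $y_n=J_{s_n}x_n$, the unique minimizer of $s_n\varphi+D_g(\cdot,x_n)$. Then
$$\nabla g(x_n)-\nabla g(y_n)=s_n\nabla\varphi(y_n),\qquad\nabla g(x_{n+1})=\nabla g(x_n)-(1-\alpha_n)s_n\nabla\varphi(y_n).$$
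Use (2.2) with $w=y_n$, and the convexity inequality $\langle y_n,\nabla\varphi(y_n)\rangle\ge\varphi(y_n)$. This gives $h(y_n)+s_n\varphi(y_n)\le h(x_n)$. With $w=x_{n+1}$, (2.2) then gives
$$h(x_{n+1})\le\alpha_nh(x_n)+(1-\alpha_n)h(y_n)\le h(x_n)-(1-\alpha_n)s_n\varphi(y_n). \tag{3.10}$$

By Lemma 2.1(2), if $\|x_0\|\le d$, then all $x_n$ and $y_n$ lie in a ball whose radius $R_d$ depends only on $g$ and $d$. Consequently
$$D_g(y_n,x_n)\le\langle x_n-y_n,\nabla g(x_n)-\nabla g(y_n)\rangle\le2\sigma R_d\|\nabla\varphi(y_n)\|.$$
Thus $\{x_n\}$ is an $s$-orbit with $s=2\sigma R_d$.

For each integer $d\ge1$, intersect the corresponding exceptional set of Theorem 3.1(2) with the shell $d-1\le\|x\|\le d$. The union $Z$ of these compact sets is boundedly compact. Theorem 3.1(2) and (3) give the first assertion.

Under the additional assumptions, (3.10) gives $\varphi(y_n)\to0$. Every weak cluster point of $\{y_n\}$ therefore minimizes $\varphi$, so $y_n\rightharpoonup0$. Since $\varphi\ge0$ has a $1$-Lipschitz gradient, $\|\nabla\varphi(y_n)\|^2\le2\varphi(y_n)\to0$. Hence $\nabla g(x_n)-\nabla g(y_n)\to0$, and $x_n-y_n\to0$ by Lemma 2.2. $\square$

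The next corollary gives one pair of sets that has Hundal's property for all uniform kernels.

**Corollary 3.3.** *Let $E$ be a separable infinite-dimensional reflexive Banach space, and let $H$ be a closed hyperplane through $0$. There is a closed convex set $K$ with $H\cap K=\{0\}$ such that the following holds for every uniform kernel $g$. For every $x_0\in H$ outside a boundedly compact set depending on $g$, the sequence*
$$x_{n+1}=Proj_H^g\,Proj_K^g\,x_n$$
*converges weakly to $0$, while $\inf_n\|x_n\|>0$ and its Cesàro means do not converge strongly.*

**Proof.** Write $H=\ker e^*$, choose $e$ with $\langle e,e^*\rangle=1$, and put $Px=x-\langle x,e^*\rangle e$. Take $\varphi$ on $H$ from Theorem 3.1, and set
$$K=\{x\in E:\varphi(Px)\le\langle x,e^*\rangle\}.$$
Then $H\cap K=\{0\}$. The restriction $g_H$ of $g$ to $H$ is a uniform kernel.

Let $w_n=Proj_K^gx_n$ and $y_n=Pw_n$. By (2.1),
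$$h(x_{n+1})\le h(w_n)\le h(x_n)-D_g(w_n,x_n).$$
So if $\|x_0\|\le d$, the three sequences are bounded in terms of $g$ and $d$. Also $w_n-x_n\to0$ by Lemma 2.2. Every weak cluster point of $\{x_n\}$ lies in $H\cap K$, and hence $x_n\rightharpoonup0$.

Since $x_n$ is not interior to $K$, the point $w_n$ is on the boundary of $K$. That is, $w_n=y_n+\varphi(y_n)e$. The inequality defining $K$ is strict at $e$, so there is a multiplier $\lambda_n\ge0$ with
$$\nabla g(x_n)-\nabla g(w_n)=\lambda_n\big(\nabla\varphi(y_n)\circ P-e^*\big).$$
Evaluation at $e$ bounds $\lambda_n$ in terms of $g$ and $d$. The functionals $\nabla g(x_{n+1})$ and $\nabla g(w_n)$ agree on $H$, so
$$\nabla g_H(x_{n+1})=\nabla g_H(x_n)-\lambda_n\nabla\varphi(y_n).$$

The functions $D_g(\cdot,x_n)$ have a common Lipschitz constant $L$ on a ball containing all $w_n$ and $y_n$. Since $D_g(w_n,x_n)\le\langle x_n-w_n,\nabla g(x_n)-\nabla g(w_n)\rangle$, we get
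$$D_g(y_n,x_n)\le\lambda_n\big(\langle x_n-y_n,\nabla\varphi(y_n)\rangle+\varphi(y_n)\big)+L\|e\|\varphi(y_n).$$
Finally, $\varphi(y_n)\le\|y_n\|\|\nabla\varphi(y_n)\|$. So $\{x_n\}$ is an $s$-orbit in $H$, with $s$ depending only on $g$ and $d$. We conclude as in Corollary 3.2. $\square$

In a Hilbert space, quadratic kernels give the following statement about preconditioning.

**Corollary 3.4.** *Let $E$ be a separable infinite-dimensional Hilbert space, and let $\varphi$ be as in Theorem 3.1. For every bounded, self-adjoint, positive and invertible operator $S$ there is a boundedly compact set $Z$ with the following property. If $x_{-1}=x_0\notin Z$, then all sequences*
$$x_{n+1}=x_n-\lambda_nS\nabla\varphi(x_n)+\beta_n(x_n-x_{n-1}),\qquad\lambda_n,\beta_n\ge0,$$
*avoid one fixed ball around the minimizer.*

**Proof.** The kernel $g(x)=\frac12\langle x,S^{-1}x\rangle$ is regular. By induction, $S^{-1}(x_n-x_{n+1})$ is a nonnegative combination of $\nabla\varphi(x_0),\dots,\nabla\varphi(x_n)$. Hence $\{x_n\}$ is a $0$-orbit, and Theorem 3.1(2) applies. $\square$

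**Remark 3.5.** (1) Separability is no restriction in the setting of [6]. Let $C$ be a separable infinite-dimensional closed subspace of $E$. Take $\varphi$ on $C$, extend it by $+\infty$, and let $A$ be its subdifferential. With the zero equilibrium problem on $C$, the equilibrium step of [6] is $Proj_C^g$. Deleting the shrinking projection from that algorithm leaves exactly (1.1) in $C$, with kernel $g|_C$. So Corollary 3.2 applies to it.

(2) The exceptional set in Theorem 3.1(2) cannot be taken compact when $E$ is reflexive. The function $\varphi$ is weakly continuous on bounded sets, so for $t>0$ it attains its maximum over $\{g\le t\}$ at some $x\ne0$. Since $\nabla\varphi(x)\ne0$, we have $g(x)=t$ and $\nabla g(x)=\lambda\nabla\varphi(x)$ for some $\lambda>0$. One explicit step then leads from $x$ to $0$. Thus the exceptional set is unbounded.

Our last result concerns nonreflexive spaces, where no added step can help. It uses the standard coding of trees from descriptive set theory. Kaufman [15] earlier obtained non-Borel sets from nonreflexivity in the study of norm-attaining functionals.

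**Theorem 3.6.** *Let $E$ be a separable nonreflexive Banach space. There are convex $C^\infty$ functions $\varphi_\tau$, $\tau\in\mathcal T$, with $1$-Lipschitz gradients and with $\varphi_\tau(x)$ and $\nabla\varphi_\tau(x)$ jointly continuous in $(\tau,x)$, such that the following holds. There are no Borel maps $x_n:\mathcal T\to E$ for which $x_n(\tau)$ converges weakly to a zero of $\nabla\varphi_\tau$ whenever such a zero exists.*

This covers every algorithm in which each new point is a Borel function of the earlier points and of the function values and gradients found there.

**Proof.** Take $e^*\in E^*$ of norm one. The set $\{x:\|x\|\le2,\ \langle x,e^*\rangle=1\}$ contains a translate of a ball of the nonreflexive space $\ker e^*$. By Lemma 2.3 it contains a basic sequence, which we index as $\{e_t:t\in\mathbb N^{<\mathbb N}\}$. Extend its coordinate functionals to $e_t^*\in E^*$. Write $ti$ for the sequence $t$ followed by $i$.

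Let $K$ consist of the points $x$ in the closed span of $\{e_t\}$ with $\langle x,e^*\rangle=1$ whose coordinates $a_t=\langle x,e_t^*\rangle$ satisfy
$$a_t\ge0,\qquad a_\emptyset=\tfrac12,\qquad\sum_ia_{ti}\le\tfrac12a_t\qquad\text{for all }t. \tag{3.11}$$
This set is closed and convex. For $x\in K$, the coordinates indexed by sequences of length $l$ have sum at most $2^{-l-1}$, while $\sum_ta_t=\langle x,e^*\rangle=1$. So the last relation in (3.11) is always an equality. Each infinite sequence $b\in\mathbb N^{\mathbb N}$ gives the point $\sum_{l\ge0}2^{-l-1}e_{b|l}$ of $K$.

By separability, $K=\bigcap_{i\ge1}\{x:\langle x,w_i\rangle\le\beta_i\}$ for suitable $\beta_i\in\mathbb R$ and unit functionals $w_i$. Choose $\gamma_t>0$ with $\sum_t\gamma_t=\frac12$. With $\psi$ as above, put
$$\varphi_\tau(x)=\sum_{i\ge1}2^{-i-1}\psi(\langle x,w_i\rangle-\beta_i)+\sum_{t\notin\tau}\gamma_t\,\psi\Big(\frac{\langle x,e_t^*\rangle}{\|e_t^*\|}\Big).$$
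Since $K\ne\emptyset$, these series and their derivatives converge uniformly on bounded sets, uniformly in $\tau$. This gives the stated regularity. If $\tau$ has an infinite branch, then $\min\varphi_\tau=0$, and the zeros of $\nabla\varphi_\tau$ are the points of $K$ whose coordinates vanish outside $\tau$.

Suppose that the maps $x_n$ exist. Let $\mathcal B$ be the set of trees $\tau$ for which all the limits $a_t=\lim_n\langle x_n(\tau),e_t^*\rangle$ exist, vanish for $t\notin\tau$, and satisfy (3.11) with equality in its last relation. The set $\mathcal B$ is Borel, and it contains every tree with an infinite branch.

Conversely, if $\tau\in\mathcal B$, then $a_\emptyset>0$, and every $t$ with $a_t>0$ has a successor $ti$ with $a_{ti}>0$. Hence $\tau$ has an infinite branch. This contradicts Lemma 2.4. $\square$
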